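# Adaptive Regression and the Compressibility of the Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study smooth parametric regression with i.i.d. covariates and an independent error vector whose joint law is unknown. The errors need not be independent, stationary or mixing. We assume that their variance and Fisher information per observation are bounded, and that the information changes little, uniformly in the sample size $n$, when a little Gaussian noise is added. Under these conditions, any code that describes the errors with redundancy $o(n)$ can be converted by kernel smoothing into an estimator that is as efficient as if the error law were known up to location. For classes of error laws that are closed under adding Gaussian noise and rescaling, the converse holds: uniformly adaptive estimation is possible if and only if the minimax redundancy is $o(n)$. Without closure, it is possible if and only if Fisher information is asymptotically affine on the class and its translates. For closed classes, the departure from affinity is the exact minimax loss of information.

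*Key words:* adaptive estimation, de Bruijn identity, dependent errors, information bound, kernel error model, minimum description length, universal coding.

## 1 Introduction

Suppose that we observe $(X_i,Y_i)$ with

$$Y_i=\alpha+g(\theta^*,X_i)+\epsilon_i,\qquad (i=1,\dots,n),\tag{1}$$

where $g$ is known, $\theta^*\in\Theta\subset\mathbb R^k$ is the parameter of interest, and $\alpha$ is an unknown intercept. The $X_i$ are i.i.d. and independent of $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. The law $P$ of $\epsilon$ is only known to lie in a class $\mathcal P_n$ of laws on $\mathbb R^n$.

Stein (1956) asked when ignorance of such a nuisance costs nothing asymptotically. For i.i.d. errors with finite Fisher information it costs nothing (Stone, 1975; Bickel, 1982; Manski, 1984). Yuan & De Gooijer (2006) proposed to reach the bound by putting a kernel estimate of the error density into the likelihood. Their aim was efficient inference without a model for the errors. We ask how far this aim can be taken when independence of the errors is also given up.

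The usual information calculus does not answer the question. The centred gradient of $g$ has mean zero given $\epsilon$. Hence the score for $\theta$, adjusted for the intercept, is orthogonal to every function of the errors. Stein's orthogonality condition thus holds for *every* class $\mathcal P_n$, including classes in which adaptation is impossible.

We show that the answer is given by description length, which Yuan & De Gooijer (2006, Section 7.1) suggested, following Rissanen (1996), as a way to choose the mean function. Here it is applied to the errors. Let $D$ denote relative entropy. The minimax redundancy

$$R_n=\inf_Q\ \sup_{P\in\mathcal P_n}D(P\|Q)$$

is the extra length needed to encode the errors when $P$ is unknown. We call a class *regular* if variance and Fisher information per observation are bounded, and the information is uniformly continuous under small Gaussian perturbations. For regular classes we prove the following.

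1. If $R_n=o(n)$, one estimator is efficient uniformly over the class. No rate is required, and $P$ need not be consistently estimable.
2. If the class is closed under adding Gaussian noise and rescaling, then $R_n=o(n)$ is also necessary.
3. With or without closure, uniform adaptation is equivalent to the vanishing of the gap in Jensen's inequality for Fisher information. Under closure, this gap is the minimax loss of information.

Section 2 describes the estimator and related work. Section 3 proves consistency of the estimated score, and Section 4 proves asymptotic normality. Section 5 contains the information bound and the main results, Theorems 4 and 5. Examples follow in Section 6 and a discussion in Section 7. The lemmas are proved in the Appendix.

## 2 Kernel regression from a code

### 2.1 The method

Let $Z$ be a standard normal vector in $\mathbb R^n$, independent of everything else, and put $H_t\phi(y)=E\phi(y+\sqrt tZ)$. Let $\Pi$ be the orthogonal projection onto $V=\{y:\sum y_i=0\}$. A vector field on $\mathbb R^n$ is *centred* if it takes values in $V$ and depends on $y$ only through $\Pi y$.

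Fix an integer $B\ge2$ and put $\tau=1/B$. The set of *kernel scores* is

$$\mathcal K_B=\{H_\tau\phi:\ \phi\text{ measurable and centred},\ |\phi|\le B\sqrt n\}.$$

For a differentiable field $\psi$ define

$$d_\psi=n^{-1}\operatorname{div}\psi,\qquad m_\psi=n^{-1}|\psi|^2,\qquad c_\psi=2d_\psi-m_\psi .$$

Note that $c_\psi$ is concave in $\psi$.

Each $\psi\in\mathcal K_B$ defines an estimator. Let $e(\theta)$ be the vector of residuals $Y_i-g(\theta,X_i)$, let $\dot g=\partial g/\partial\theta$, and put

$$S(\theta)=n^{-1/2}\sum_{i=1}^n\dot g(\theta,X_i)\,\psi_i(e(\theta)).$$

Minimize $|\Pi e(\theta)|^2$ over $\Theta$, and let $\tilde\theta$ be the point of $\Theta\cap n^{-1/2}\mathbb Z^k$ nearest to the minimizer. Let $\hat\Omega$ be the sample covariance matrix of the $\dot g(\tilde\theta,X_i)$, and let $\hat d=d_\psi(e(\tilde\theta))$. The estimator is

$$\hat\theta=\tilde\theta+n^{-1/2}(\hat d\,\hat\Omega)^{-1}S(\tilde\theta),\tag{2}$$

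with $\hat\theta=\tilde\theta$ if the inverse does not exist.

It remains to choose $\psi$. By a *code* we mean any probability law $Q$ on $\mathbb R^n$. With bandwidth $\sqrt u$, it gives the kernel error density and score

$$q_u(y)=(2\pi u)^{-(n-1)/2}\int e^{-|\Pi(y-x)|^2/(2u)}\,Q(dx),\qquad \phi_u=-\nabla\log q_u .\tag{3}$$

Let $[\,\cdot\,]_B$ denote projection onto the ball of radius $B\sqrt n$. For integers $1\le j\le B/2$, average over a range of bandwidths:

$$\chi_j=j\int_{1/j}^{2/j}H_{u-\tau}[\phi_u]_B\,du .$$

Since $u-\tau\ge\tau$, we have $\chi_j\in\mathcal K_B$. Finally, combine the ranges by exponential weights:

$$w_j=\frac{\exp(Bc_{\chi_j})}{\sum_l\exp(Bc_{\chi_l})},\qquad \chi=\sum_jw_j\chi_j,\qquad \psi_Q=H_\tau\chi\in\mathcal K_B .\tag{4}$$

We write $\hat\theta_Q$ for (2) with $\psi=\psi_Q$. It does not use the law of the covariates.

### 2.2 Some related methods

Most adaptive estimators for dependent errors assume that a filter reduces the errors to i.i.d. innovations; see Steigerwald (1992), Drost *et al.* (1997) and Robinson (2005, 2010). Hodgson (2004) treats a location parameter with stationary, conditionally symmetric martingale differences. Recent work on instance-optimal rates, such as Compton & Valiant (2025) and Wang & Gao (2026), concerns i.i.d. observations.

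For i.i.d. models, Klaassen (1987) characterized the existence of asymptotically linear estimators through estimation of their influence function. The equivalence of (a) and (b) in Theorem 4 is in that spirit. Ritov & Bickel (1990) showed that semiparametric bounds need not be attainable. We know of no earlier characterization of adaptation in terms of redundancy.

Several tools are borrowed. Gaussian smoothing of the errors goes back to Stone (1975); see also Gupta *et al.* (2023). The criterion $c_\psi$ comes from Stein (1981) and Hyvärinen (2005), and Feng *et al.* (2024) use it in regression. The weights in (4) follow Leung & Barron (2006), and the discretized Newton step is Le Cam's. The identity in Lemma 1 is the relative form of de Bruijn's identity (Stam, 1959; Verdú, 2010). Donoho (2002) earlier used compression for denoising.

## 3 Consistency

If $P$ has a density $p$ with $\sqrt p\in H^1(\mathbb R^n)$, put

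$$s=s_P=-\nabla p/p,\qquad I_n=n^{-1}|s(\epsilon)|^2,\qquad J(P)=EI_n .$$

Otherwise put $J(P)=\infty$. Let $P^t$ be the law of $\epsilon^t=\epsilon+\sqrt tZ$, and let $s^t$ be its score.

We use three standard facts. First, if $J(P)<\infty$, then

$$E[s(\epsilon)\cdot\xi(\epsilon)]=E\operatorname{div}\xi(\epsilon)\tag{5}$$

for every $C^1$ field with $E|\xi|^2+E|\operatorname{div}\xi|<\infty$. Second,

$$s^t(\epsilon^t)=t^{-1/2}E[Z\mid\epsilon^t]=E[s(\epsilon)\mid\epsilon^t],\tag{6}$$

where the last equality requires $J(P)<\infty$. Hence $J(P^t)$ is nonincreasing in $t$, and $J(P)-J(P^t)=n^{-1}E|s(\epsilon)-s^t(\epsilon^t)|^2$. Third, convexity of relative entropy gives

$$D(P^t\|Q^t)\le W_2^2(P,Q)/(2t),\tag{7}$$

where $W_2$ is the quadratic Wasserstein distance.

The following conditions are assumed throughout.

**(A1)** The $X_i$ are i.i.d., with a law not depending on $n$, and are independent of $\epsilon$.

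**(A2)** $\Theta$ is compact and convex with nonempty interior. The function $g(\cdot,x)$ is twice continuously differentiable. It and its first two derivatives are bounded by $M(x)$, where $EM(X)^6<\infty$.

**(A3)** $\Omega(\theta)=\operatorname{Var}\dot g(\theta,X)$ is positive definite on $\Theta$, and $\operatorname{Var}[g(\theta,X)-g(\theta',X)]>0$ for $\theta\ne\theta'$.

Limit statements hold along arbitrary sequences of intercepts, and of parameters $\theta^*$ in a compact subset of the interior of $\Theta$. We write $\Omega=\Omega(\theta^*)$.

A sequence of classes $(\mathcal P_n)$ is *regular* if, for some constants $\sigma$ and $\bar J$:

**(B1)** $E_P|\epsilon|^2\le\sigma^2n$ for all $P\in\mathcal P_n$.

**(B2)** $J(P)\le\bar J$ for all $P\in\mathcal P_n$.

**(B3)** $\lim_{t\downarrow0}\limsup_n\omega_n(t)=0$, where $\omega_n(t)=\sup_{P\in\mathcal P_n}[J(P)-J(P^t)]$.

A sequence of laws $(P_n)$ is regular if the classes $\{P_n\}$ are.

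**Remark 1:** Condition (B3) says that the score can be recovered from a slightly noisy copy of the errors. If some field $\xi$ with Lipschitz constant $L$ satisfies $E|s-\xi|^2\le\delta n$, then (6) gives $J(P)-J(P^t)\le2\delta+2L^2t$. So (B3) holds if, for each $\delta>0$, one $L$ serves for all large $n$ and all $P\in\mathcal P_n$. This covers i.i.d. errors with any fixed density of finite information, and log-densities with uniformly bounded Hessians. It also covers stationary processes (Example 3).

**Theorem 1.** *(i) Let $E_P|\epsilon|^2\le\sigma^2n$, let $Q$ be any code, and let $1\le j\le B/2$. Then*

$$E_P\,c_{\psi_Q}(\epsilon)\ \ge\ J(P^{2/j})-\frac{4j}{n}D(P^{1/j}\|Q^{1/j})-\eta,\tag{8}$$

*where*

$$\eta=\frac{2j}{n}\log(2+jn\sigma^2)+\frac{6j^2}{B^2}+\frac{\log B}{B}+\frac{24B^5}{\sqrt n}.$$

*(ii) Let $(P_n)$ be regular, let $B\to\infty$ with $B=o(\log n)$, and suppose that*

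$$D(P_n^t\|Q_n^t)=o(n)\quad\text{for every }t>0.\tag{9}$$

*Then $E|\psi_{Q_n}(\epsilon)-s(\epsilon)|^2=o(n)$.*

**Proof:** (i) Lemma 2 gives $|\nabla c_{\chi_l}|\le6B^3$, so $\sum_l|\nabla w_l|\le12B^4$. We have

$$\operatorname{div}\chi=\sum_l w_l\operatorname{div}\chi_l+\sum_l\nabla w_l\cdot\chi_l,\qquad |\chi|^2\le\sum_lw_l|\chi_l|^2 .$$

The entropy of the weights is at most $\log B$. Therefore, at every point,

$$c_\chi\ge\sum_lw_lc_{\chi_l}-\frac{24B^5}{\sqrt n}\ge c_{\chi_j}-\frac{\log B}{B}-\frac{24B^5}{\sqrt n}.$$

By Jensen's inequality, $Ec_{\psi_Q}(\epsilon)\ge Ec_\chi(\epsilon^\tau)$. It remains to bound $Ec_{\chi_j}(\epsilon^\tau)$ from below.

Let $\xi$ be bounded and measurable. Gaussian integration by parts, Jensen's inequality and (6) give

$$E\,c_{H_{u-\tau}\xi}(\epsilon^\tau)\ge\frac1nE\Big[\frac{2Z\cdot\xi(\epsilon^u)}{\sqrt u}-|\xi(\epsilon^u)|^2\Big]=J(P^u)-\frac1nE_{P^u}|\xi-s^u|^2 .$$

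Take $\xi=[\phi_u]_B$. Projection is a contraction, and $E_{P^u}|s^u|^4\le3n^2/u^2$ by (6). Hence

$$E_{P^u}|[\phi_u]_B-s^u|^2\le2E_{P^u}|\phi_u-s^u|^2+\frac{6n}{u^2B^2}.$$

Average over $u\in[1/j,2/j]$, using concavity of $c$ and monotonicity of $J(P^u)$. By Lemma 1,

$$\int_{1/j}^{2/j}E_{P^u}|\phi_u-s^u|^2\,du\le2D(P^{1/j}\|Q^{1/j})+\log(2+jn\sigma^2).$$

This proves (8).

(ii) By (5), $n^{-1}E|\psi-s|^2=J(P)-Ec_\psi$. For fixed $j$, (8) bounds this by $\omega_n(2/j)+o(1)$. Let $j\to\infty$. ∎

## 4 Asymptotic normality

Define

$$\Delta_n=n^{-1/2}\sum_{i=1}^n\{\dot g(\theta^*,X_i)-E\dot g(\theta^*,X)\}\,s_i(\epsilon).$$

Its covariance given $\epsilon$ is $I_n\Omega$. No ergodicity is assumed, so $I_n$ may remain random in the limit.

Each coordinate of $\psi_Q$ may depend on all $n$ residuals in an arbitrary way, so the usual linearization arguments for $S(\theta)$ do not apply. Lemma 3 replaces them. It shows that the randomness of the design linearizes every kernel score at every fixed error vector.

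**Theorem 2.** *Under the conditions of Theorem 1(ii), the estimator $\hat\theta=\hat\theta_{Q_n}$ satisfies*

$$\sqrt n(\hat\theta-\theta^*)=(I_n\Omega)^{-1}\Delta_n+o_P(1).\tag{10}$$

*The law of $(I_n\Omega)^{-1/2}\Delta_n$ given $\epsilon$ converges in probability to the standard normal law on $\mathbb R^k$. Moreover,*

$$n\hat d\,(\hat\theta-\theta^*)'\hat\Omega(\hat\theta-\theta^*)\xrightarrow{D}\chi_k^2 .$$

**Proof:** By Lemma 4, with probability arbitrarily close to one, $\tilde\theta$ belongs to a deterministic set of boundedly many points within $O(n^{-1/2})$ of $\theta^*$. So Lemma 3 applies at $\tilde\theta$. Also $\hat\Omega-\Omega=O_P(n^{-1/2})$ and $|\hat d|\le B^{3/2}$. Substitution in (2) gives $\hat d=d_\psi(\epsilon)+o_P(1)$ and, on the event $\hat d\ne0$,

$$\hat d\,\hat\Omega\sqrt n(\hat\theta-\theta^*)=S(\theta^*)+o_P(1).\tag{11}$$

So far we have used only (B1), $\psi\in\mathcal K_B$ and $B=o(\log n)$.

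Since $\sum\psi_i=0$, we may centre $\dot g$ in $S(\theta^*)$. Theorem 1 then gives

$$E|S(\theta^*)-\Delta_n|^2=\operatorname{tr}(\Omega)\,n^{-1}E|\psi-s|^2\to0 .$$

By Lemma 5, $\hat d-I_n=o_P(1)$ and $1/I_n=O_P(1)$. This proves (10). The same lemma gives $\max_i|s_i|/|s|=o_P(1)$, so Lyapunov's theorem applies to $\Delta_n$ given $\epsilon$. The remaining assertions follow. ∎

## 5 Efficiency

### 5.1 The information bound

We first show that (10) is the optimal expansion when the error law is known. For a bounded sequence $u\in\mathbb R^k$ and $0\le r\le1$, put $\theta_r=\theta^*+ru/\sqrt n$. Let $\mathbb P_r$ be the law of the data with error law $P_n$, parameter $\theta_r$, and intercept $\alpha+Eg(\theta^*,X)-Eg(\theta_r,X)$.

**Theorem 3.** *If $(P_n)$ is regular, then under $\mathbb P_0$,*

$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=u'\Delta_n-\tfrac12I_n\,u'\Omega u+o_P(1).$$

*In particular, $\mathbb P_0$ is contiguous with respect to $\mathbb P_1$.*

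**Proof:** Take $Q_n=P_n$ in Theorem 1(ii), and let $\psi=\psi_{P_n}$. Define the statistics $T=u'S(\theta_0)$ and $\Gamma=d_\psi(e(\theta_0))\,u'\Omega u$.

Let $p_r$ be the density of $\mathbb P_r$ with respect to the design law times Lebesgue measure. Since $\nabla p\in L^1$, the map $r\mapsto p_r$ is differentiable in $L^1$, with $\partial_rp_r=u'\Delta_{n,r}\,p_r$. Here $\Delta_{n,r}$ is $\Delta_n$ computed at the parameters of $\mathbb P_r$.

Apply Lemmas 3 and 5 with $\theta_r$ as the true value. Together with $S(\theta_r)=\Delta_{n,r}+o_P(1)$, they give

$$\delta_r:=u'\Delta_{n,r}-T+r\Gamma\to0\quad\text{in }\mathbb P_r\text{-probability}.$$

On the event $F=\{|T|+|\Gamma|\le C\}$, the variable $\delta_r$ is bounded in $L^2(\mathbb P_r)$, uniformly in $r$ and $n$. The derivative of $p_re^{-rT+r^2\Gamma/2}$ is $\delta_rp_re^{-rT+r^2\Gamma/2}$. Hence

$$\int_F\big|p_1e^{-T+\Gamma/2}-p_0\big|\le e^C\int_0^1E_r[|\delta_r|1_F]\,dr\to0 .$$

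Under $\mathbb P_0$, the variables $T=u'\Delta_n+o_P(1)$ and $\Gamma=I_nu'\Omega u+o_P(1)$ are tight. Letting $C\to\infty$ gives the expansion. Tightness of the log-likelihood ratio gives contiguity. ∎

Along any subsequence on which $\theta^*$ and the law of $I_n$ converge, this submodel is locally asymptotically mixed normal. Estimators satisfying (10) attain its convolution and local minimax bounds (Jeganathan, 1982; Le Cam & Yang, 2000).

We therefore call an estimator *efficient at* $(P_n)$ if (10) holds. A sequence of classes is *adaptive* if one estimator is efficient at every sequence $P_n\in\mathcal P_n$. Equivalently, (10) holds uniformly over the class.

### 5.2 When adaptation is possible

Let $\pi$ range over finitely supported priors on the laws in $\mathcal P_n$ and their translates by multiples of $(1,\dots,1)$. Put $P_\pi=\int P\,d\pi$. For $\lambda\in\{0,1\}$ define

$$G_n(\lambda)=\sup_\pi\Big\{\lambda\int J(P)\,d\pi-J(P_\pi)\Big\},\qquad G_n=G_n(1).$$

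Fisher information is convex, and $G_n$ measures how far it is from being affine.

We call $(\mathcal P_n)$ *closed* if there is a $\kappa>0$ such that the law of $(\epsilon+\sqrt tZ)/\sqrt{1+\kappa t}$ belongs to $\mathcal P_n$ for all $t>0$, whenever the law of $\epsilon$ does.

**Theorem 4.** *Let $(\mathcal P_n)$ be regular, and consider the statements:*

*(a) $(\mathcal P_n)$ is adaptive;*

*(b) $G_n\to0$;*

*(c) $R_n=o(n)$.*

*Then (a) and (b) are equivalent, and (c) implies both. If $(\mathcal P_n)$ is also closed, then $R_n\le n\sigma\sqrt{G_n}$, and all three are equivalent.*

**Proof:** *(c) implies (a).* Choose $Q_n$ with $\sup_PD(P\|Q_n)\le R_n+1$. Adding noise does not increase relative entropy, so (9) holds for every sequence $P_n\in\mathcal P_n$. Apply Theorem 2.

*(a) implies (b).* Fix $\theta^*$ and take any sequence of priors. Draw $P$ from $\pi$ and $y$ from $P$. Then draw $P'$ from the posterior given $y$, conditionally independently of $P$. The score of the mixture is $s_{P_\pi}(y)=E[s_P(y)\mid y]$. With $x=s_P(y)/\sqrt n$ and $x'=s_{P'}(y)/\sqrt n$, we get

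$$\int J(P)\,d\pi-J(P_\pi)=\frac1nE|s_P(y)-s_{P_\pi}(y)|^2=\frac12E|x-x'|^2 .\tag{12}$$

Draw the covariates independently and put $Y_i=g(\theta^*,X_i)+y_i$. The pairs $(P,y)$ and $(P',y)$ have the same law. Since (10) is uniform over the class and the intercept, the adaptive estimator satisfies it both with $s_P$ and with $s_{P'}$. Subtracting the two expansions gives

$$\sum_ia_ib_i=o_P(1),\qquad b=\frac{x}{|x|^2}-\frac{x'}{|x'|^2},$$

where $a_i$ is the first coordinate of the centred gradient.

The $a_i$ are i.i.d., centred, nondegenerate and independent of $b$, with finite fourth moment. The Paley–Zygmund inequality gives $\Pr(|\sum a_ib_i|\ge c|b|\mid b)\ge c$ for a constant $c>0$. Hence $|b|=o_P(1)$, and so

$$|x-x'|=|x|\,|x'|\,|b|=o_P(1).$$

By the uniform integrability in Lemma 5(i), the right side of (12) tends to zero.

*(b) implies (a).* Let $B\to\infty$. For a prior $\pi$, put $\xi(y)=E\big[[s_P(y)]_B\mid y\big]$. By (12) and Lemma 5(i),

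$$\frac1n\int E_P|\xi-s_P|^2d\pi\le2G_n+2\sup_PE_P[I_n1\{I_n>B^2\}]\to0 .$$

The fields bounded by $B\sqrt n$ form a convex, weak-* compact subset of $L^\infty$. On this set $\xi\mapsto E_P|\xi-s_P|^2$ is convex and lower semicontinuous. The minimax theorem (Sion, 1958) therefore gives one field $\xi$ with $E_P|\xi-s_P|^2=o(n)$, uniformly over the class and its translates.

We may replace $\xi$ by $\Pi\xi$. Indeed $|s_P-\Pi s_P|\le|s_P-\psi_P|$, and Theorem 1(ii) applies with $Q=P$. Define an estimator by (2), with $\xi$ in place of $\psi$ and $m_\xi(e(\tilde\theta))$ in place of $\hat d$.

Fix a sequence $P_n\in\mathcal P_n$, and compare this estimator with $\hat\theta_{P_n}$. Let $\theta_1=\theta^*+O(n^{-1/2})$ be deterministic. Under $\mathbb P_1$, the two versions of $S(\theta_1)$ differ by $o_P(1)$, because both fields approximate the score. By Lemma 5(ii), so do $m_\xi(e(\theta_1))$ and $d_{\psi_{P_n}}(e(\theta_1))$. By contiguity both statements hold under $\mathbb P_0$, and by discretization they hold at $\tilde\theta$. The two estimators thus differ by $o_P(n^{-1/2})$, and $\hat\theta_{P_n}$ is efficient by Theorem 2.

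*The bound under closure.* Let $\pi$ be a finitely supported prior on $\mathcal P_n$, and put $C_\pi(t)=\int D(P^t\|P_\pi^t)\,d\pi$. For $0<t<T$, Lemma 1 and (12) give

$$C_\pi(t)-C_\pi(T)=\frac n2\int_t^T\Big\{\int J(P^u)\,d\pi-J(P_\pi^u)\Big\}du .$$

Division by $\sqrt{1+\kappa u}$ returns each $P^u$ to the class and multiplies information by $1+\kappa u$. So the integrand is at most $G_n$.

The mixture minimizes average relative entropy. Comparing it with the law of $\sqrt TZ$ and using (7) gives $C_\pi(T)\le n\sigma^2/(2T)$. Lower semicontinuity of $D$, as $t\downarrow0$, now yields

$$C_\pi(0)\le\frac{n\sigma^2}{2T}+\frac{nTG_n}{2}.$$

The redundancy–capacity theorem states that $R_n=\sup_\pi C_\pi(0)$, the supremum being over finitely supported priors on $\mathcal P_n$ (Kemperman, 1974; Haussler, 1997). Minimizing over $T$ completes the proof. ∎

**Remark 2:** Without closure, (a) does not imply (c). By a volume argument, there are $2^{n-1}$ points $x\in V$ with $|x|\le6\sqrt n$ and mutual distances at least $3\sqrt n$. The laws of $x+Z$ form a regular class. With probability tending to one, the component of $Z$ in the direction of every other point is below $1.2\sqrt n$. The point nearest to $e(\tilde\theta)$ is then the true one, with probability tending to one. Subtracting it and using least squares is efficient. Yet Fano's inequality gives $R_n\ge(1-o(1))n\log2$.

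**Remark 3:** Without (B3), (c) does not imply (a). Let $\varphi$ be the standard normal density, and consider i.i.d. errors with density $\varphi(x)$ or $\varphi(x)(1+n^{-1}\sin nx)$. The relative entropy of the second joint law from the first is at most $1/n$, so $R_n\to0$ and the laws merge in total variation. Their informations tend to $1$ and $3/2$. No estimator can satisfy (10) under both.

### 5.3 The loss when adaptation fails

Since attainable precision may be random, we let the statistician report it. A *report* is a pair $(\hat\theta,\hat I)$, where $\hat I$ is a bounded real statistic. Put $L=n(\hat\theta-\theta^*)'\Omega(\hat\theta-\theta^*)/k$, and fix a closed ball $K$ of positive radius in the interior of $\Theta$. The information delivered by the report, with loss truncated at $A$, is

$$\mathcal I_A(P)=\inf_{\alpha\in\mathbb R,\ \theta^*\in K}E\big[2\hat I-\hat I^2\min(L,A)\big].$$

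For given $P$, the best constant $\hat I$ makes this the reciprocal of the maximal truncated mean squared error.

**Theorem 5.** *Let $(\mathcal P_n)$ be regular and closed, and let $\lambda\in\{0,1\}$. Then*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\Big|\inf_{(\hat\theta,\hat I)}\ \sup_{P\in\mathcal P_n}\{\lambda J(P)-\mathcal I_A(P)\}-G_n(\lambda)\Big|=0 .$$

*The same holds if translates are omitted from the definition of $G_n(\lambda)$.*

For $\lambda=1$, the minimax loss of information is $G_n$. For $\lambda=0$, the information that can be guaranteed is $\inf_\pi J(P_\pi)$. The latter is a counterpart, for dependent errors, of Huber's (1964) principle of least Fisher information.

**Proof:** We prove the lower bound with translates allowed, and the upper bound without them.

*Lower bound.* Fix $\pi$, and let $\theta_0$ be the centre of $K$. Take the error law $P_\pi$, the parameter $\theta^*=\theta_0+\Omega(\theta_0)^{-1/2}u/\sqrt n$, and the intercept $-Eg(\theta^*,X)$. Give $u$ a smooth prior supported on the ball of radius $\sqrt{kA}/2$, with Fisher information $O(1/A)$. The joint score $U$ with respect to $u$ satisfies

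$$E|U|^2=kJ(P_\pi)+O(1/A)+o(1),$$

uniformly in $\pi$.

Express $\hat\theta$ in the coordinates $u$, and project it onto the ball to obtain $\hat u$. Then $|\hat u-u|^2\le\gamma_nk\min(L,A)$ for constants $\gamma_n\to1$. Integration by parts in $u$, as in the van Trees inequality (Gill & Levit, 1995), gives $E[\hat I(\hat u-u)\cdot U]=kE\hat I$. Therefore

$$2kE\hat I\le\gamma_n^{-1}E[\hat I^2|\hat u-u|^2]+\gamma_nE|U|^2 .$$

It follows that $\int\mathcal I_A(P)\,d\pi\le J(P_\pi)+O(1/A)+o(1)$. Subtract this from $\lambda\int J(P)\,d\pi$ and take the supremum over $\pi$.

*Upper bound.* Fix $j$ and $B\ge2j$, and put $t=2/j$. For a prior on $\mathcal P_n$, Theorem 1(i) with $P=Q=P_\pi$ gives a $\psi\in\mathcal K_B$ with

$$\int E_Pc_\psi\,d\pi\ge J(P_\pi^t)-\eta .$$

Closure gives $\lambda\int J(P^t)\,d\pi-J(P_\pi^t)\le G_n(\lambda)/(1+\kappa t)$. Since $|G_n(\lambda)|\le\bar J$, we obtain

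$$\int\{\lambda J(P)-E_Pc_\psi\}\,d\pi\le G_n(\lambda)+\kappa t\bar J+\omega_n(t)+\eta .\tag{13}$$

The fields $\phi$ defining $\mathcal K_B$ form a convex, weak-* compact, metrizable set. On it $E_Pc_{H_\tau\phi}$ is concave, and it is continuous by dominated convergence. By the minimax theorem, a single $\psi$ satisfies (13) for all $\pi$, and in particular for all point masses.

Use this $\psi$ in (2), and report $\hat I=\hat d$. As $B$ is fixed, $\hat I$ is uniformly bounded, so $E\hat I=Ed_\psi(\epsilon)+o(1)$. By (11) and bounded convergence,

$$E[\hat I^2\min(L,A)]\le k^{-1}E[S(\theta^*)'\Omega^{-1}S(\theta^*)]+o(1)=Em_\psi(\epsilon)+o(1).$$

Thus $\mathcal I_A(P)\ge E_Pc_\psi-o(1)$, uniformly in $P$. In (13), let $n$, then $B$, then $j$ tend to infinity. ∎

## 6 Examples

Redundancy can often be checked by counting. Let $N_n(\delta)$ be the least number of $W_2$-balls of radius $\delta\sqrt n$ that cover $\mathcal P_n$.

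**Proposition 1.** *Let $(\mathcal P_n)$ be regular.*

*(i) If $\log N_n(\delta)=o(n)$ for every $\delta>0$, then $(\mathcal P_n)$ is adaptive.*

*(ii) The converse holds if $(\mathcal P_n)$ is closed and, for one constant $C$, we have $W_2^2(\nu,P)\le CD(\nu\|P)$ for all $P\in\mathcal P_n$ and all laws $\nu$.*

**Proof:** (i) Choose $\delta_n\to0$ with $\log N_n(\delta_n)=o(n)$, and let $Q_n$ be the uniform mixture of the centres. By (7),

$$D(P^t\|Q_n^t)\le\log N_n(\delta_n)+n\delta_n^2/(2t)=o(n).$$

Apply Theorem 2.

(ii) Suppose $P,P'\in\mathcal P_n$ have affinity $a=\int\sqrt{pp'}>0$. The law $\nu$ with density $\sqrt{pp'}/a$ satisfies $D(\nu\|P)+D(\nu\|P')=-2\log a$. The triangle inequality then gives $a\le\exp\{-W_2^2(P,P')/(4C)\}$.

If the covering condition fails at $\delta$, then along a subsequence the class contains $\lceil e^{cn}\rceil$ laws at mutual distance at least $\delta\sqrt n$, for some $0<c<\delta^2/(4C)$. Maximum likelihood identifies the true one with error probability at most $\lceil e^{cn}\rceil e^{-n\delta^2/(4C)}\to0$. Fano's inequality gives $R_n\ge cn(1-o(1))$. By Theorem 4, the class is not adaptive. ∎

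The transport inequality in (ii) holds for uniformly strongly log-concave laws (Otto & Villani, 2000). Part (i) covers any regular family indexed by a Euclidean unit ball of dimension $o(n/\log n)$, provided the law is $W_2$-Lipschitz in the index with a constant polynomial in $n$. The form of the dependence is irrelevant.

**Example 1 (generalized least squares).** Let $\mathcal P_n=\{N(0,\Sigma):\Sigma\in\mathcal S_n\}$, with all eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose that $\mathcal S_n$ contains the segment joining each of its members to the identity. The class is regular and closed, and it satisfies the transport inequality.

Here $W_2$ is equivalent to the Frobenius distance between covariances, with constants free of $n$. For one direction, couple $\Sigma^{1/2}Z$ with $\Sigma_1^{1/2}Z$. For the other, write $\Sigma-\Sigma_1=E[(U-U_1)U'+U_1(U-U_1)']$ for an optimal coupling, and use the Cauchy–Schwarz inequality.

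Thus *generalized least squares with known covariance can be matched uniformly over $\mathcal S_n$ if and only if, for every $\delta>0$, the set $\mathcal S_n$ can be covered by $e^{o(n)}$ Frobenius balls of radius $\delta\sqrt n$.*

**Example 2 (arbitrary variances).** Let the errors be independent $N(0,v_i)$, with arbitrary $v_i\in[a,b]$, where $0<a<1<b$. For a prior on this class, each coordinate of the joint score has second moment at least the information of the corresponding marginal. Equality holds for product priors. By Theorem 5, the minimax loss of information tends to

$$\sup_\nu\Big\{\int v^{-1}\nu(dv)-J\Big(\int N(0,v)\,\nu(dv)\Big)\Big\}>0,$$

where $\nu$ ranges over finitely supported laws on $[a,b]$. If instead the sequence $v_i$ changes value at most $k_n=o(n)$ times, at unknown places, then Proposition 1 shows that nothing is lost.

**Example 3 (one estimator for many models).** Given countably many sequences of codes, put $Q_n=\sum_{l\ge1}2^{-l}Q_{n,l}$. Then (9) holds whenever

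$$\inf_l\limsup_nn^{-1}D(P_n^t\|Q_{n,l}^t)=0\quad\text{for every }t>0 .$$

So one estimator is efficient on any given countable collection of regular classes with $R_n=o(n)$. Two further families can be added to the list.

First, include the output laws of all randomized algorithms that, for each $n$, halt almost surely with a rational $n$-vector. By (7), the estimator is then efficient at *every regular sequence of error laws that some algorithm can simulate to within $o(\sqrt n)$ in $W_2$*. This is an existence statement, and we do not claim that the estimator is computable.

Second, include all codes made of i.i.d. blocks of length $b$, whose block law $\mu$ has finitely many rational atoms with rational weights. Leftover coordinates are set to zero. For a stationary process with finite variance, let $h_b$ be the entropy of $P_b^t$. Then

$$\limsup_nn^{-1}D(P_n^t\|Q_{n,l}^t)\le\Big(\frac{h_b}{b}-\lim_n\frac{h_n}{n}\Big)+\frac{W_2^2(P_b,\mu)}{2tb}.$$

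The limit exists by subadditivity and is finite. The right side can thus be made arbitrarily small.

Such a process is regular as soon as $\sup_nJ(P_n)<\infty$. To see this, let $\zeta_b$ be the central coordinate of the score of $(\epsilon_{-b},\dots,\epsilon_b)$. Marginal scores are conditional expectations of joint scores, so $E\zeta_b^2$ increases to a finite limit $J_\infty$, and $Es_i^2\le J_\infty$. For $b<i\le n-b$, the shift of $\zeta_b$ approximates $s_i$ with mean squared error at most $J_\infty-E\zeta_b^2$. Approximate $\zeta_b$ by a Lipschitz function and apply Remark 1.

## 7 Discussion

The condition $R_n=o(n)$ allows the log-likelihood to be wrong by any amount $o(n)$, although inference on $\theta$ depends on log-likelihood differences of order one. Two facts explain why this suffices. Averaging over bandwidths turns an $o(n)$ error in code length into an $o(n)$ squared error in the score. The design then reads the score only in $k$ random directions, independent of the errors, and so sees only a fraction of order $1/n$ of that squared error.

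The second fact is where (A1) enters, and the results do not cover deterministic trends or covariates that depend on the errors. Condition (B1) excludes infinite variance, which the classical i.i.d. theory allows. The converse in Theorem 4 concerns uniform adaptation, while Theorem 2 also gives pointwise results. Finally, (3) and (4) involve integrals in $n$ dimensions, and we have not studied when they can be computed efficiently.

## Appendix

**Lemma 1.** *Let $E_P|\epsilon|^2\le\sigma^2n$, let $Q$ be any law, and let $0<t<T$. Then*

$$D(P^t\|Q^t)-D(P^T\|Q^T)=\frac12\int_t^TE_{P^u}|s^u-s_{Q^u}|^2\,du .$$

*For the field $\phi_u$ in (3),*

$$\int_t^TE_{P^u}|s^u-\phi_u|^2\,du\le2D(P^t\|Q^t)+\log\frac{T+n\sigma^2}{t}.$$

**Proof:** Let $f_u$ be either the density of $Q^u$ or the function $q_u$, and put $\xi_u=-\nabla\log f_u$. In both cases $\partial_uf_u=\frac12\nabla^2f_u$, where $\nabla^2$ is the Laplacian.

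The function $f_u$ is a Gaussian mixture in dimension $l=n$ or $l=n-1$. Hence $|\log f_u(y)|=O(1+|y|^2)$, locally uniformly in $u$. By Jensen's inequality, the conditional second moment of the standardized Gaussian noise, given the point $y$, is at most $2\log\{(2\pi u)^{-l/2}/f_u(y)\}$. So $|\xi_u|^2$, $\operatorname{div}\xi_u$ and $\partial_u\log f_u$ are also $O(1+|y|^2)$.

We may therefore take expectations in Itô's formula. With (5), this gives

$$\frac d{du}E\log f_u(\epsilon^u)=E_{P^u}\Big[\frac12|\xi_u|^2-\operatorname{div}\xi_u\Big]=\frac12E_{P^u}|\xi_u-s^u|^2-\frac12E_{P^u}|s^u|^2 .$$

The same formula applies to the density $p^u$ of $P^u$. Thus $F(u)=E\log(p^u/f_u)(\epsilon^u)$ has derivative $-\frac12E_{P^u}|\xi_u-s^u|^2$. This proves the first assertion.

For $f_u=q_u$, put $z_u=n^{-1/2}\sum_i\epsilon_i^u$. Then

$$F(u)=D(\Pi P^u\|\Pi Q^u)-h(z_u\mid\Pi\epsilon^u),$$

where $h$ is conditional differential entropy. The first term lies between $0$ and $D(P^u\|Q^u)$. The entropy is at least $\frac12\log(2\pi eu)$, by conditioning further on $\epsilon$. It is at most $\frac12\log\{2\pi e(u+n\sigma^2)\}$, because $Ez_u^2\le u+n\sigma^2$. These bounds on $F(t)-F(T)$ give the second assertion. ∎

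**Lemma 2.** *For $\psi\in\mathcal K_B$, at every point,*

$$\|\nabla\psi\|_F^2\le B^3n,\qquad|d_\psi|\le B^{3/2},\qquad|\nabla d_\psi|\le2B^2,\qquad|\nabla m_\psi|\le2B^{5/2}.$$

**Proof:** Write $\psi=H_\tau\phi$ and $f(z)=\phi(y+\sqrt\tau z)$. Then

$$\nabla\psi(y)=\tau^{-1/2}E[f(Z)Z'],\qquad\nabla\operatorname{div}\psi(y)=\tau^{-1}\{E[(Z\cdot f(Z))Z]-\psi(y)\}.$$

Apply Bessel's inequality for the orthonormal system $Z_1,\dots,Z_n$, using $E|f|^2\le B^2n$ and $E(Z\cdot f)^2\le B^2n^2$. This gives the first and third bounds. The others follow from the first by the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Let $B=o(\log n)$ and $\psi\in\mathcal K_B$. Let $\theta=\theta^*+u/\sqrt n$, with $u$ bounded and deterministic. Given $\epsilon=y$, and uniformly in $y$ and $\psi$,*

$$S(\theta)=S(\theta^*)-d_\psi(y)\,\Omega u+o_P(1),\qquad d_\psi(e(\theta))=d_\psi(y)+o_P(1).$$

**Proof:** Let $a_i$ be one coordinate of $\dot g(\theta,X_i)$, minus its mean. Let $v_i$ be $\sqrt n\{g(\theta,X_i)-g(\theta^*,X_i)\}$, minus its mean. The pairs $(a_i,v_i)$ are i.i.d. and centred, with bounded sixth moments. For a suitable $C$, the event $F=\{|v|^2\le Cn\}$ has probability tending to one.

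Since $\psi$ is centred, the chosen coordinate of $S(\theta)$ is $n^{-1/2}a\cdot\psi(y-v/\sqrt n)$. Let $f$ be as in Lemma 2, and put

$$x=v/\sqrt{n\tau},\qquad L_x(z)=e^{-x\cdot z-|x|^2/2},\qquad\ell_x(z)=L_x(z)-1+x\cdot z .$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of Gaussian $L^2$, for scalar or vector functions. A change of variables gives $\psi(y-v/\sqrt n)=E_Z[f(Z)L_x(Z)]$. Hence

$$\frac{a\cdot\psi(y-v/\sqrt n)}{\sqrt n}=\frac{a\cdot\psi(y)}{\sqrt n}-\frac{a'\nabla\psi(y)v}{n}+\Big\langle f,\frac{a\,\ell_x}{\sqrt n}\Big\rangle .\tag{14}$$

The first term differs from the corresponding coordinate of $S(\theta^*)$ by a centred variable of variance $O(B^2/n)$.

The bilinear form $a'\nabla\psi(y)v/n$ has mean $d_\psi(y)E[a_1v_1]$ and variance $O(\|\nabla\psi\|_F^2/n^2)=O(B^3/n)$. Moreover, $E[a_1v_1]$ is the corresponding coordinate of $\Omega u$, up to $O(n^{-1/2})$.

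For the last term we use the following inequality. If $U$ is a square-integrable random element of a Hilbert space and $\bar U$ is an independent copy, then for every fixed $h$,

$$E\langle h,U\rangle^2=\langle h\otimes h,E[U\otimes U]\rangle\le\|h\|^2\{E\langle U,\bar U\rangle^2\}^{1/2}.\tag{15}$$

Let bars denote quantities computed from an independent design, and put $\rho=x\cdot\bar x=B\,v\cdot\bar v/n$. Direct calculation gives

$$\langle L_x-1,L_{\bar x}-1\rangle=e^\rho-1,\qquad\langle\ell_x,\ell_{\bar x}\rangle=e^\rho-1-\rho .$$

On $F\cap\bar F$ we have $e^{|\rho|}\le e^{CB}=n^{o(1)}$. By the Marcinkiewicz–Zygmund inequality, $a\cdot\bar a/n$ and $v\cdot\bar v/n$ are $O(n^{-1/2})$ in $L^6$. For $U=n^{-1/2}a\,\ell_x1_F$, Hölder's inequality therefore gives

$$E\langle U,\bar U\rangle^2\le e^{2CB}E[(a\cdot\bar a/n)^2\rho^4]\le n^{-3+o(1)} .$$

Since $\|f\|^2\le B^2n$, (15) shows that $E\langle f,U\rangle^2\le n^{-1/2+o(1)}$. So the last term of (14) is $o_P(1)$.

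For the second assertion, the same change of variables gives

$$\operatorname{div}\psi(y-v/\sqrt n)-\operatorname{div}\psi(y)=\tau^{-1/2}\langle z\cdot f,L_x-1\rangle+\tau^{-1/2}x\cdot\psi(y-v/\sqrt n).$$

On $F$, the second term is at most $n^{1/2+o(1)}$ in absolute value. For the first, apply (15) with $U=(L_x-1)1_F$. Here $E\langle U,\bar U\rangle^2\le n^{-1+o(1)}$ and $\|z\cdot f\|^2\le B^2n^2$. So its second moment on $F$ is at most $n^{3/2+o(1)}$. Both terms are $o_P(n)$. ∎

**Lemma 4.** *Uniformly over error laws satisfying (B1), $\tilde\theta-\theta^*=O_P(n^{-1/2})$.*

**Proof:** Write $b_i(\theta)=g(\theta,X_i)-g(\theta^*,X_i)=\gamma_i(\theta)'(\theta-\theta^*)$, where $\gamma_i(\theta)$ is the average of $\dot g(\cdot,X_i)$ along the segment from $\theta^*$ to $\theta$. By (A3) and compactness, $\operatorname{Var}b_1(\theta)\ge2c|\theta-\theta^*|^2$ for some $c>0$.

The sample covariance of the $\gamma_i(\theta)$ converges uniformly in $(\theta,\theta^*)$. Thus, with probability tending to one, $|\Pi b(\theta)|^2\ge cn|\theta-\theta^*|^2$ for all $\theta$.

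The least squares minimizer satisfies $|\Pi b|^2\le2\,\Pi\epsilon\cdot b$. Its distance from $\theta^*$ is therefore at most

$$\frac2{cn}\sup_\theta\Big|\sum_i(\Pi\epsilon)_i\gamma_i(\theta)\Big| .$$

Given $\epsilon$, the sum is centred and has independent terms. Each $\gamma_i$ is bounded and Lipschitz in $\theta$, with constant $M(X_i)$. Symmetrization and Dudley's entropy bound on $\Theta$ show that the conditional mean of the supremum is $O(|\epsilon|)$, which is $O_P(\sqrt n)$. Rounding adds $O(n^{-1/2})$. ∎

**Lemma 5.** *(i) For a regular class, $\lim_{C\to\infty}\limsup_n\sup_PE_P[I_n1\{I_n>C\}]=0$, and $\max_is_i^2/n=o_P(1)$ uniformly in $P$.*

*(ii) Let $(P_n)$ be regular, and let $\psi\in\mathcal K_B$, with $B=o(\log n)$, satisfy $E|\psi-s|^2=o(n)$. Then $d_\psi(\epsilon)-I_n=o_P(1)$ and $1/I_n=O_P(1)$.*

**Proof:** (i) Write $s=\{s-s^t(\epsilon^t)\}+s^t(\epsilon^t)$. The first part has mean square at most $n\omega_n(t)$. By (6), each coordinate of the second has fourth moment at most $3/t^2$. Hence $|s^t|^2/n$ is bounded in $L^2$, and $E\max_i(s_i^t)^2\le\sqrt{3n}/t$. Both claims follow on taking $t$ small.

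(ii) Write $m=m_\psi$ and $d=d_\psi$. The hypothesis and (B2) give

$$E|m-I_n|\to0,\qquad E|m-\psi\cdot s/n|\to0 .$$

Apply (5) to $F\psi$ with $F=\tanh(m-d)$. By Lemma 2,

$$E[F(\psi\cdot s/n-d)]=n^{-1}E[\psi\cdot\nabla F]=O(B^4/\sqrt n).$$

Hence $E[(m-d)\tanh(m-d)]\to0$, which proves the first claim.

Next fix $\delta>0$, and apply (5) to the field $F(y)y$ with $F=e^{-m/\delta}$. Using Lemma 2, (B1) and $F^2m\le\delta$, we obtain

$$EF=n^{-1}E[F\,\epsilon\cdot s]-n^{-1}E[\epsilon\cdot\nabla F]\le\sigma\{E[F^2I_n]\}^{1/2}+o(1)\le\sigma\sqrt\delta+o(1).$$

Thus $\Pr(m\le\delta)\le e\sigma\sqrt\delta+o(1)$. Since $m-I_n=o_P(1)$, the second claim follows. ∎
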